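\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[margin=2cm]{geometry}
\usepackage[title]{appendix}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{remark}{Remark}

\title{Noise Robustness of the Doubly-Stochastic Gaussian Kernel \\ Follows from its Row and Column Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Graph-based methods for data analysis rely on affinities that are usually computed from noisy observations. Landa, Coifman, and Kluger proved that if the Gaussian kernel is given a zero diagonal and scaled to be doubly-stochastic, then heteroskedastic noise that is spread out in $\mathbb{R}^m$ changes it by only $\mathcal{O}_p(m^{-1/2})$. We give a short and self-contained proof of their theorem under its original hypotheses. The difference between the noisy and clean matrices has zero row and column sums, so pairing it with the difference of their logarithms cancels the unknown scaling factors exactly. The Cauchy--Schwarz inequality and one second-moment computation finish the proof. The argument is an elementary form of the entropy method for the stability of regularized optimal transport, and it uses neither a perturbation analysis nor a transport problem. It also yields more than the original theorem: an explicit bound on the mean squared error for every dimension, sample size, and kernel width. An example shows that this bound is sharp up to a logarithmic factor.
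\end{abstract}

\section{Introduction}
\subsection{Gaussian affinities and their doubly-stochastic normalization}
Spectral methods for clustering and dimensionality reduction see a dataset through a matrix of pairwise affinities~\cite{belkin,coifman}. For points $\mathbf{x}_1,\ldots,\mathbf{x}_n\in\mathbb{R}^m$ and a width $\varepsilon>0$, a standard starting point is the Gaussian kernel without self-loops,
\begin{equation}
K_{i,j}=\begin{dcases}\exp(-\Vert\mathbf{x}_i-\mathbf{x}_j\Vert^2/\varepsilon), & i\neq j,\\ 0, & i=j.\end{dcases} \label{eq:K}
\end{equation}
Its \textit{doubly-stochastic normalization} is the matrix $W$ (written $W^{(d)}$ in~\cite{lck}) defined by
\begin{equation}
W_{i,j}=d_iK_{i,j}d_j,\qquad\qquad \sum_{j=1}^nW_{i,j}=1,\quad i=1,\ldots,n, \label{eq:W}
\end{equation}
with \textit{scaling factors} $d_1,\ldots,d_n>0$. As $W$ is symmetric, its columns also sum to $1$. This normalization has been used in clustering~\cite{zass} and in manifold learning~\cite{marshall}, and it solves an entropy-regularized optimal transport problem (see~\cite{cuturi} and~\cite[Proposition~2]{lck}).

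When $n=2$ the matrix $W$ does not depend on the data, so we take $n\geq3$ throughout. The next lemma, which is well known~\cite{knight,lck}, says that~\eqref{eq:W} is then a valid definition.

\begin{lem}[The normalization is well defined]\label{lem:scaling}
Exactly one choice of $d_1,\ldots,d_n>0$ satisfies~\eqref{eq:W}.
\end{lem}

The lemma plays no other role here. For completeness, Appendix~\ref{app:scaling} proves it by the standard convex-potential method (see the survey~\cite{idel}).

\subsection{Robustness to noise}
Let the points $\mathbf{x}_i$ be non-random, and suppose that we observe
\begin{equation}
\widetilde{\mathbf{x}}_i=\mathbf{x}_i+\eta_i,\qquad \mathbb{E}[\eta_i]=\mathbf{0},\qquad \mathbb{E}[\eta_i\eta_i^T]=\Sigma_i, \label{eq:model}
\end{equation}
where $\eta_1,\ldots,\eta_n$ are pairwise independent. The covariances $\Sigma_i$ may differ, in which case the noise is called \textit{heteroskedastic}. We write $\widetilde{W}$ and $\widetilde{d}_i$ for the outcome of~\eqref{eq:K}--\eqref{eq:W} on the noisy points.

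For identically distributed high-dimensional noise, the effect on kernel matrices was described by El Karoui~\cite{elkaroui}. Landa, Coifman, and Kluger~\cite[Theorem~3]{lck} treated the heteroskedastic case. They showed that $\Vert\widetilde{W}-W\Vert_F=\mathcal{O}_p(m^{-1/2})$ when $n$ and $\varepsilon$ are fixed, the clean points are bounded, and $\Vert\Sigma_i\Vert_2=\mathcal{O}(m^{-1})$. Their proof first rewrites the kernel in terms of inner products and shows that these concentrate. Most of the work then goes into the scaling factors: they are bounded by compactness and shown to converge, the scaling equations are expanded to first order, and the Jacobian is inverted with the help of Perron--Frobenius theory and a second compactness argument. Later analyses, for growing samples from a manifold, also proceed through the scaling factors~\cite{chenglanda,landacheng}.

Two other lines of work are closer to our approach. The first concerns the stability of entropic transport plans. Altschuler, Bach, Rudi, and Niles-Weed~\cite[Proposition~2]{abrn} showed that the scaling of a positive matrix is a Lipschitz function of its entrywise logarithm. Eckstein and Nutz~\cite[Proposition~3.12 and Section~4.3]{eckstein} bounded the symmetrized KL-divergence between the plans for two bounded costs by pairing the difference of the plans with the difference of the costs. Both arguments view the plan as a minimizer and use the strong convexity of the negative entropy, in the form of Pinsker's inequality. A recent estimate in Hellinger distance appears in~\cite[Theorem~2.1]{duan}.

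The second line replaces the entropy by a quadratic penalty, which gives a different affinity matrix. For that matrix, Zhang, Mordant, Matsumoto, and Schiebinger~\cite{zhang} and Mordant~\cite{mordant} derived robustness to heteroskedastic noise from two facts: the matrix is a Euclidean projection onto a convex set, and it ignores additive row and column shifts of the cost.

\subsection{Contributions}
We prove the theorem of~\cite{lck} without estimating the scaling factors. Their entire analysis is replaced by one chain of inequalities, equation~\eqref{eq:chain} in Appendix~\ref{app:main}. The conclusion is also stronger. Theorem~\ref{thm:main} and Remark~\ref{rem:general} in Section~\ref{sec:main} bound the mean squared error explicitly in terms of $n$ and the covariances, a dependence that was asked for in~\cite[Section~4]{lck}. Section~\ref{sec:example} shows that the bound is nearly attained.

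The passage to inner products and the bounds on their variances come from~\cite{lck}. The pairing in~\eqref{eq:chain} is the one used in~\cite{eckstein}, and the plan of combining shift invariance with a Lipschitz bound parallels~\cite{zhang,mordant}. Our contribution is to observe that the required bound can be read directly from the definition~\eqref{eq:W}, zero diagonal included. One could instead adapt~\cite{abrn} or~\cite{eckstein} to a cost that is infinite on the diagonal. That route needs the variational description of $W$, an optimality inequality for the minimizers, and Pinsker's inequality. Here the first two are replaced by the fact that the rows and columns of $\widetilde{W}-W$ sum to zero, and the third by the fact that the logarithm has slope at least $1$ on $(0,1]$.

\section{Main result}\label{sec:main}
We work in the model~\eqref{eq:model}. The Frobenius and spectral norms are denoted by $\Vert\cdot\Vert_F$ and $\Vert\cdot\Vert_2$, and $\sum_{i\neq j}$ runs over ordered pairs of distinct indices.

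\begin{thm}[Mean squared error of $\widetilde{W}$]\label{thm:main}
If $\Vert\mathbf{x}_i\Vert\leq1$ and $\Vert\Sigma_i\Vert_2\leq C_\eta/m$ for every $i$, then
\begin{equation}
\mathbb{E}\Vert\widetilde{W}-W\Vert_F^2\leq\frac{4n(n-1)(2C_\eta+C_\eta^2)}{\varepsilon^2m}. \label{eq:main}
\end{equation}
In particular, along any sequence of such models with $m\to\infty$ and with $n$, $\varepsilon$, $C_\eta$ fixed,
\begin{equation}
\Vert\widetilde{W}-W\Vert_F=\mathcal{O}_p(m^{-1/2}). \label{eq:Op}
\end{equation}
\end{thm}

Statement~\eqref{eq:Op} is Theorem~3 of~\cite{lck}, with the same hypotheses. Thus the noise vectors need only be pairwise independent with finite second moments, and the clean points may change arbitrarily with $m$. The proof is in Appendix~\ref{app:main}.

The reason the proof is short is that, off the diagonal,
\begin{equation*}
\log\widetilde{W}_{i,j}-\log W_{i,j}=a_i+a_j+\frac{2}{\varepsilon}\big(\langle\widetilde{\mathbf{x}}_i,\widetilde{\mathbf{x}}_j\rangle-\langle\mathbf{x}_i,\mathbf{x}_j\rangle\big)
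\end{equation*}
for some numbers $a_1,\ldots,a_n$. These numbers contain both of the troublesome quantities: the scaling factors, which are implicit, and the noise magnitudes $\Vert\eta_i\Vert^2$, which need not be small or even concentrated. Every matrix of the form $(a_i+a_j)$ is orthogonal to $\widetilde{W}-W$, so the size of the $a_i$ is irrelevant. Only the errors in the inner products remain. Because the diagonal of $K$ is zero, these involve pairs of distinct points, whose noise vectors are independent.

\begin{remark}[General covariances]\label{rem:general}
The two hypotheses of Theorem~\ref{thm:main} are used only in the last inequality of~\eqref{eq:moment}. Without them, the same proof gives
\begin{equation*}
\mathbb{E}\Vert\widetilde{W}-W\Vert_F^2\leq\frac{4}{\varepsilon^2}\sum_{i\neq j}\Big(2\,\mathbf{x}_i^T\Sigma_j\mathbf{x}_i+\operatorname{Tr}\{\Sigma_i\Sigma_j\}\Big).
\end{equation*}
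For bounded points and fixed $n$ and $\varepsilon$, the right-hand side tends to zero as soon as $\max_i\Vert\Sigma_i\Vert_2=o(m^{-1/2})$.
\end{remark}

\section{Example: Sparse observations}\label{sec:example}
One might suspect that the factor $n(n-1)$ in~\eqref{eq:main} is the price of so short an argument. The following example, which is not needed for Theorem~\ref{thm:main}, shows that it is essentially unavoidable under second-moment assumptions.

Let $C_\eta>0$, and take $n\geq9$ with $\varepsilon\log n\geq2C_\eta$ and $m\geq\max\{n,C_\eta\}$. Set $\rho=\sqrt{(\varepsilon/2)\log n}$ and $q=C_\eta/\rho^2\leq1$. With $\mathbf{e}_1,\ldots,\mathbf{e}_m$ denoting the standard basis, draw the observations independently according to
\begin{equation}
\Pr\{\widetilde{\mathbf{x}}_i=\mathbf{0}\}=1-q,\qquad\qquad \Pr\{\widetilde{\mathbf{x}}_i=\rho\,\mathbf{e}_r\}=q/m,\quad r=1,\ldots,m, \label{eq:sparse}
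\end{equation}
and put $\mathbf{x}_i=\mathbb{E}[\widetilde{\mathbf{x}}_i]$. Then $\Vert\mathbf{x}_i\Vert^2=qC_\eta/m\leq1$ and $\Sigma_i\preceq\mathbb{E}[\widetilde{\mathbf{x}}_i\widetilde{\mathbf{x}}_i^T]=(C_\eta/m)I_m$, so Theorem~\ref{thm:main} applies. All clean points coincide, but two nonzero observations that agree by chance can acquire a large affinity.

\begin{prop}[A nearly matching lower bound]\label{prop:lower}
In the model~\eqref{eq:sparse},
\begin{equation*}
\mathbb{E}\Vert\widetilde{W}-W\Vert_F^2\geq\frac{1}{16e\log^2n}\cdot\frac{n(n-1)C_\eta^2}{\varepsilon^2m}.
\end{equation*}
\end{prop}

The proof is in Appendix~\ref{app:lower}. In this range of parameters, and for $C_\eta\geq1$, the bound~\eqref{eq:main} is therefore optimal up to an absolute constant times $\log^2n$. Taking $m=n\to\infty$ also shows that the hypotheses of Theorem~\ref{thm:main} do not keep the mean squared error bounded when the sample size is proportional to the dimension.

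\section{Summary and discussion}
The robustness theorem of~\cite{lck} rests on three elementary facts: the clean and noisy affinity matrices have the same row and column sums, their entries are at most $1$, and inner products between distinct noisy points have small variance. Together they give a bound that holds in every dimension and is polynomial in $1/\varepsilon$.

Since the argument cancels the scaling factors, it does not describe them. They carry information about the noise levels and the sampling density, and for this purpose, as for entrywise relative errors in large samples, the finer analysis of~\cite{landacheng} is still needed. Proposition~\ref{prop:lower} shows that mean-square convergence with $n$ proportional to $m$ requires some further assumption, such as the sub-Gaussian tails used there. It would be interesting to know how many moments of the noise suffice.

\begin{appendices}

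\section{Proof of Lemma~\ref{lem:scaling}}\label{app:scaling}
For $\mathbf{t}\in\mathbb{R}^n$, let
\begin{equation*}
\Phi(\mathbf{t})=\sum_{i<j}\varphi_{i,j}(t_i+t_j),\qquad\qquad \varphi_{i,j}(s)=K_{i,j}e^s-\frac{s}{n-1}.
\end{equation*}
Since $\partial\Phi/\partial t_i=\sum_{j\neq i}e^{t_i}K_{i,j}e^{t_j}-1$, the numbers $d_i=e^{t_i}$ satisfy~\eqref{eq:W} exactly when $\mathbf{t}$ is a critical point of $\Phi$. Each $\varphi_{i,j}$ is strictly convex, bounded below, and tends to $+\infty$ as $|s|\to\infty$. The linear map $\mathbf{t}\mapsto(t_i+t_j)_{i<j}$ is injective, because $2t_i=(t_i+t_j)+(t_i+t_k)-(t_j+t_k)$ for distinct $i,j,k$. Hence $\Phi$ is strictly convex and tends to $+\infty$ as $\Vert\mathbf{t}\Vert\to\infty$, so it has exactly one critical point. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\Delta=\widetilde{W}-W$, and define $Z_{i,j}=\langle\widetilde{\mathbf{x}}_i,\widetilde{\mathbf{x}}_j\rangle-\langle\mathbf{x}_i,\mathbf{x}_j\rangle$ for $i\neq j$ and $Z_{i,i}=0$. Expanding the squared distances in~\eqref{eq:K} gives, for $i\neq j$,
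\begin{equation*}
\log\widetilde{W}_{i,j}-\log W_{i,j}=a_i+a_j+\frac{2}{\varepsilon}Z_{i,j},\qquad\text{where}\quad a_i=\log\frac{\widetilde{d}_i}{d_i}-\frac{\Vert\widetilde{\mathbf{x}}_i\Vert^2-\Vert\mathbf{x}_i\Vert^2}{\varepsilon}.
\end{equation*}
The diagonal, the row sums, and the column sums of $\Delta$ are zero, so $\sum_{i\neq j}\Delta_{i,j}(a_i+a_j)=0$. The off-diagonal entries of $W$ and $\widetilde{W}$ lie in $(0,1]$, where the logarithm has slope at least $1$ and hence $(s-t)^2\leq(s-t)(\log s-\log t)$. These two facts and the Cauchy--Schwarz inequality give
\begin{equation}
\Vert\Delta\Vert_F^2\;\leq\;\sum_{i\neq j}\Delta_{i,j}\big(\log\widetilde{W}_{i,j}-\log W_{i,j}\big)\;=\;\frac{2}{\varepsilon}\sum_{i\neq j}\Delta_{i,j}Z_{i,j}\;\leq\;\frac{2}{\varepsilon}\Vert\Delta\Vert_F\Vert Z\Vert_F. \label{eq:chain}
\end{equation}
Thus $\Vert\Delta\Vert_F\leq(2/\varepsilon)\Vert Z\Vert_F$. (This holds for any two configurations of points, so $\widetilde{W}$ is a continuous, hence measurable, function of the observations.)

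For $i\neq j$ we have $Z_{i,j}=\langle\mathbf{x}_i,\eta_j\rangle+\langle\eta_i,\mathbf{x}_j\rangle+\langle\eta_i,\eta_j\rangle$. The product of any two of these three terms has mean zero, because it is linear in one of the vectors $\eta_i,\eta_j$, which is centered and independent of the other. Therefore
\begin{equation}
\mathbb{E}[Z_{i,j}^2]=\mathbf{x}_i^T\Sigma_j\mathbf{x}_i+\mathbf{x}_j^T\Sigma_i\mathbf{x}_j+\operatorname{Tr}\{\Sigma_i\Sigma_j\}\leq\frac{2C_\eta+C_\eta^2}{m}, \label{eq:moment}
\end{equation}
since $\operatorname{Tr}\{\Sigma_i\Sigma_j\}\leq m\Vert\Sigma_i\Vert_2\Vert\Sigma_j\Vert_2$. Summing over the $n(n-1)$ pairs and multiplying by $4/\varepsilon^2$ proves~\eqref{eq:main}, and~\eqref{eq:Op} follows by Markov's inequality. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
The clean points coincide, so every off-diagonal entry of $W$ equals $1/(n-1)\leq1/8$. For $k\neq\ell$ we can write $\widetilde{W}_{k,\ell}=u_kH_{k,\ell}u_\ell$, with $u_k=\widetilde{d}_k\exp(-\Vert\widetilde{\mathbf{x}}_k\Vert^2/\varepsilon)$ and $H_{k,\ell}=\exp(2\langle\widetilde{\mathbf{x}}_k,\widetilde{\mathbf{x}}_\ell\rangle/\varepsilon)$. By the choice of $\rho$, we have $H_{k,\ell}=n$ if $\widetilde{\mathbf{x}}_k=\widetilde{\mathbf{x}}_\ell\neq\mathbf{0}$, and $H_{k,\ell}=1$ otherwise.

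Call an index $i$ \textit{paired} if $\widetilde{\mathbf{x}}_i\neq\mathbf{0}$ and exactly one $j\neq i$ has $\widetilde{\mathbf{x}}_j=\widetilde{\mathbf{x}}_i$. For such $i$ and $j$, let $w=\widetilde{W}_{i,j}$, and let $\mu\geq w$ be the largest entry in row $i$ of $\widetilde{W}$. For distinct $k,\ell\notin\{i,j\}$ we have $H_{i,j}=n$, $H_{i,k}=H_{j,\ell}=1$, and $H_{k,\ell}\geq1$, so
\begin{equation*}
w\,\widetilde{W}_{k,\ell}\geq n\,\widetilde{W}_{i,k}\widetilde{W}_{j,\ell}.
\end{equation*}
Sum over all such ordered pairs $(k,\ell)$ and divide by $n$. As the entries of $\widetilde{W}$ add up to $n$, we obtain
\begin{equation*}
w\geq(1-w)^2-\sum_{k\notin\{i,j\}}\widetilde{W}_{i,k}\widetilde{W}_{j,k}\geq1-2w-\mu.
\end{equation*}
Hence $\mu\geq1/4$, and row $i$ contributes at least $(1/4-1/8)^2=1/64$ to $\Vert\widetilde{W}-W\Vert_F^2$. Finally, since $q/m\leq1/n$, each index is paired with probability
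\begin{equation*}
q\,(n-1)\,\frac{q}{m}\Big(1-\frac{q}{m}\Big)^{n-2}\geq\frac{(n-1)q^2}{e\,m}.
\end{equation*}
It follows that $\mathbb{E}\Vert\widetilde{W}-W\Vert_F^2\geq n(n-1)q^2/(64e\,m)$, and substituting $q=2C_\eta/(\varepsilon\log n)$ gives the claim. \qed

\end{appendices}

\end{document}
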